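# Local Versus Centralized Memory in Coarse Prediction of Euler and Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse flow model usually computes its variables cell by cell. For linear upwind advection, Polemitis, Christakis, and Drikakis showed that this locality costs only one flux-gauge coordinate per exposed child layer. We show that for the equations of fluid motion its cost is unbounded, even at a small fixed tolerance. The bounds are worst-case statements on periodic domains. They hold for all deterministic continuous local encoders, with arbitrary decoders and adaptive exchange of messages between cells.

For smooth two-dimensional Euler flow on a fixed, sufficiently fine grid of nonoverlapping cells, predicting the velocity averages at $L$ unit times takes $O(L)$ centralized coordinates but at least $e^{cL}$ local ones. The exponential law is sharp, up to the constant in the exponent, when prediction is required only while the velocity gradient obeys a fixed bound. At small viscosity the lower bound becomes $\min\{e^{cL},\mathrm{Re}^{c}\}$.

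For three-dimensional Navier–Stokes flow with bounded data, predicting the kinetic energy, or the cell averages of a tracer, at one fixed time takes at least $c\,\mathrm{Re}^{1/2}$ local coordinates. Here the encoders may read overlapping windows narrower than half the domain, and the time must exceed half a window-crossing time. Finally, for the Godunov scheme for isentropic gas dynamics with a tracer, on an even number of nonoverlapping cells per direction, we prove an area-law lower bound with an explicit constant.

## 1 Introduction

A coarse model replaces the flow in each parent cell by a short list of numbers. The list contains the parent averages and may also contain subgrid energies, stresses, polynomial moments, interface values, or learned features. Averages alone do not determine their own future. The closure problem therefore leads to a quantitative question: how long must the list be?

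Polemitis, Christakis, and Drikakis [1] answered this question for linear upwind advection with $P$ parents, $r$ children per parent, and horizon $L$. They distinguished a centralized encoder, which reads the whole fine state, from a product-local encoder, which reads each parent separately. With $q=\min\{L,r-1\}$, exact prediction takes $(P-1)q$ extra coordinates in the first case and $Pq$ in the second. They left open whether a finite predictive register exists for a declared Euler solver, and they made no claim about turbulence.

Nonlinearity changes the comparison. Suppose that two parents contain sign patterns $\xi,\eta\in\{\pm1\}^n$, and that a future coarse quantity depends on

$$\frac1n\sum_{i=1}^n\xi_i\eta_i .$$

A centralized encoder stores this one number. Neither parent can compute it, and no short continuous summaries of $\xi$ and $\eta$ determine it even approximately. We prove that the unforced Euler and Navier–Stokes equations perform such comparisons and display the result in coarse observables at order one.

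### 1.1 Contributions

Write $d^{\rm loc}$ and $d^{\rm cen}$ for the least total number of real coordinates that continuous local and centralized encoders need for worst-case prediction at a small fixed tolerance $\varepsilon$. The parent grid is fixed, and $\mathrm{Re}=1/\nu$.

1. **An exponential horizon law (Theorem 1).** Consider two-dimensional incompressible flow with data in the unit ball of $C^s$, for any fixed $s\ge1$, and sufficiently many nonoverlapping parents. For the velocity averages at times $0,\dots,L$, with $L$ large and $\nu\ge0$ small,
$$d^{\rm cen}=O(L),\qquad d^{\rm loc}\ge\min\{e^{cL},\mathrm{Re}^{c}\}.$$
For Euler flow, predicted for as long as its velocity gradient obeys a fixed bound, the logarithm of the local memory is bounded above and below by multiples of $L$.

2. **No Reynolds-independent local closure at a fixed horizon (Theorem 2).** For three-dimensional Navier–Stokes flow with bounded data, the kinetic energy at one time requires $d^{\rm loc}\ge c\,\mathrm{Re}^{1/2}$. So do the parent averages of a passive tracer. The mean square of the tracer requires $c\,\mathrm{Re}$. These bounds allow overlapping windows narrower than half the period, and hold once the time exceeds half a window-crossing time.

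3. **An area law for a declared Euler solver (Theorem 3).** Take the Godunov scheme for isentropic gas dynamics in dimension $d\in\{2,3\}$, with $N$ fine cells and an even number of nonoverlapping parents per direction. With a tracer, the conserved averages at a fixed short time require $d^{\rm loc}\ge(1-C\varepsilon)N^{d-1}$. In three dimensions without a tracer they require $(1-C\varepsilon)N$. The centralized memory is independent of $N$.

### 1.2 Relation to turbulence, multiscale modeling, and communication complexity

Ideal large-eddy simulation identifies an irreducible error for models that see only the resolved field [3]. Related error floors for learned closures are studied in [4,5]. Optimal prediction and delay models add the history of the resolved variables [6,7]. The companion paper [2] of [1] shows that particular interface registers fail to close one step, or its entropy account. These works examine specified inputs. Here the subgrid variables may be chosen freely, subject only to locality and continuity. We know of no earlier lower bound of this kind for the Euler or Navier–Stokes equations.

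Several tools are classical. The exchange argument in Lemma 1 is the rectangle argument of communication complexity [9], whose real-valued versions go back to [10,11]. The use of Borsuk's theorem against continuous encoders comes from nonlinear width theory [12]. Lemma 4 adapts the approximate-solution approach to nonlinear instability [15,16]. Shear instability has also been used to obtain lower bounds for quantum simulation of Euler flow [17]. The exact solutions in Section 4 are viscous versions of the shear flows of DiPerna and Majda [18]. The new ingredients are three mechanisms by which a flow compares high-dimensional patterns held in different cells.

**Organization.** Section 2 defines the encoders and proves the collision lemma. Sections 3, 4, and 5 prove the three theorems and are independent of one another. Section 6 discusses their scope, and Section 7 concludes.

## 2 Local encoders and antipodal collisions

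Divide $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ into $P^d$ congruent cubic parents, with a vertex at the origin. Coordinates are $x,y$, and, when $d=3$, $z$. Let $R$ be parent averaging, which we also regard as an orthogonal projection in $L^2$. The mean over the torus is written $\langle\cdot\rangle$.

A prediction problem consists of a set $\Omega$ of initial states and a continuous observation map $\mathcal O:\Omega\to\mathbb R^q$. Smooth states carry the $C^\infty$ topology and grid states the Euclidean one. Each parent $K$ has a window $\widehat K\supseteq K$. Except in Section 4, $\widehat K=K$.

A *local encoder of size $m$* is a map $M=(M_1,\dots,M_m)$ of the form

$$M_i(X)=E_i\bigl(X|_{\widehat K_i},\,M_1(X),\dots,M_{i-1}(X)\bigr),$$

where $K_1,\dots,K_m$ is a fixed list of parents, with repetitions allowed, and each $E_i$ is continuous and real-valued. Let $d^{\rm loc}(\varepsilon)$ be the least $m$ for which some local encoder and some decoder $G$ satisfy

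$$\|\mathcal OX-G(M(X))\|_\infty\le\varepsilon\qquad\text{for all }X\in\Omega .$$

No regularity is required of $G$. Parent averages, if used, count among the $m$ coordinates. Define $d^{\rm cen}(\varepsilon)$ in the same way with $\widehat K=\mathbb T^d$.

The product-local encoders of [1] are those that ignore earlier messages. Any coarse dynamics started from the messages is part of $G$. The definition also covers multiscale methods in the spirit of [8], in which each parent keeps its fine data and exchanges numbers with the others on a fixed schedule. In that case $m$ is the total number exchanged.

Storing the answer gives

$$d^{\rm cen}(0)\le q. \tag{1}$$

If $\mathcal O$ is a sum of continuous contributions from single parents, as it is for linear dynamics and linear observations, then $d^{\rm loc}(0)\le P^dq$ as well. Our lower bounds rest on the following lemma.

**Lemma 1 (Antipodal collision).** *Let $X:[-1,1]^n\times[-1,1]^n\to\Omega$ be affine. Suppose that the restriction of $X(\xi,\eta)$ to each window depends on at most one of $\xi$ and $\eta$. For every local encoder of size $m<n$ there is $\xi\in[-1,1]^n$, with at least $n-m$ entries equal to $\pm1$, such that*

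$$M(X(\xi,\xi))=M(X(\xi,-\xi)).$$

*If the encoder admits a decoder of tolerance $\varepsilon$, the observations of these two states differ by at most $2\varepsilon$.*

*Proof.* Consider the vectors $v=(p(1),\dots,p(n))$, where $p$ is a real polynomial of degree at most $m$. They form a space of dimension $m+1$, and each nonzero one has at most $m$ zero entries. On the unit sphere of this space, the $(m+1)$-th smallest of the $|v_i|$ is continuous and positive, hence at least some $\tau>0$. Let $\xi(v)$ be $v/\tau$ with each entry truncated to $[-1,1]$. This map is odd and continuous, and $\xi(v)$ has at least $n-m$ entries $\pm1$.

Apply the Borsuk–Ulam theorem to $v\mapsto M(X(\xi(v),\xi(v)))\in\mathbb R^m$. It gives $\xi$ for which $X(\xi,\xi)$ and $X(-\xi,-\xi)$ have the same messages. On each window, $X(\xi,-\xi)$ agrees with one of these two states. By induction on $i$, its $i$-th message equals their common $i$-th message. $\square$

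## 3 Exponential finite-horizon memory in two dimensions

Consider

$$\partial_tu+u\cdot\nabla u+\nabla p=\nu\Delta u,\qquad \nabla\cdot u=0, \tag{2}$$

on $\mathbb T^2$, with $\nu\ge0$. Smooth data have unique global smooth solutions. Fix an integer $s\ge1$, and let $\Omega_s$ be the set of smooth divergence-free $u_0$ with $\|u_0\|_{C^s}=\sum_{i\le s}\|\nabla^iu_0\|_\infty\le1$. Observe

$$\mathcal O_Lu_0=\bigl(Ru(0),Ru(1),\dots,Ru(L)\bigr).$$

We place small oscillatory patterns on the two sides of the interface $y=0$, in an unstable shear flow. Neither pattern excites the leading instability by itself to second order. Their interaction excites it in proportion to their inner product. Constants in this section depend only on $s$.

### 3.1 The unstable shear

Take the steady Euler flow $(U(y),0)$ with $U=U_0\sin2(y+y_0)$. Here $U_0>0$ is small enough that $\|U\|_{C^s}\le1/2$, and $y_0$ is chosen in Lemma 3. A vorticity perturbation $\omega$ has velocity $v[\omega]=(-\partial_y,\partial_x)\Delta^{-1}\omega$. For $\nu=0$ it satisfies

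$$\partial_t\omega=A\omega+B(\omega,\omega), \tag{3}$$

where

$$A=-U\partial_x+U''\partial_x\Delta^{-1},\qquad B(f,g)=-\tfrac12\bigl(v[f]\cdot\nabla g+v[g]\cdot\nabla f\bigr).$$

We work in the complex Sobolev spaces $H^i$ of mean-zero functions, with $\|\cdot\|$ the $L^2$ norm. For $i\ge0$,

$$\|B(f,g)\|_{H^i}\le C\|f\|_{H^{i+1}}\|g\|_{H^{i+1}}.$$

"Wavenumber" always refers to the variable $x$.

We use the classical fact that $A$ has an eigenvalue with positive real part [13,14]. After rescaling, this is the instability of the profile $\sin y$ at streamwise wavenumber $1/2$.

**Lemma 2 (Leading modes).** *There are $\Lambda>0$, $\Lambda'\in[3\Lambda/4,\Lambda)$, integers $J\ge0$ and $j_0,k_0\ge1$, and a finite-rank projection $\Pi$ commuting with $A$, with the following properties. Put $W(t)=(1+t)^Je^{\Lambda t}$ and $\sigma=\Lambda/20$.*

*(i) $\Pi$ has a smooth integral kernel and preserves wavenumbers. It annihilates wavenumber $0$ and all wavenumbers $|k|>j_0$.*

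*(ii) In each of $H^0,\dots,H^4$, for $t\ge0$,*

$$\|e^{tA}\|\le CW(t),\qquad \|e^{tA}(I-\Pi)\|\le Ce^{\Lambda't},\qquad \|e^{-tA}\Pi\|\le C(1+t)^Je^{-\Lambda t}.$$

*On functions containing only wavenumbers $|k|\ge k_0$, the norm of $e^{tA}$ is at most $Ce^{\sigma t}$.*

*(iii) There are $\lambda$ with real part $\Lambda$, an integer $1\le j\le j_0$, and a smooth $\varphi\not\equiv0$ such that*

$$\ell(f)=\frac1{2\pi}\int_{\mathbb T^2}e^{-ijx}\varphi(y)f$$

*satisfies $\ell A=\lambda\ell$ and $\ell\Pi=\ell$. For $Z$ in the range of $\Pi$ and $t\ge1$,*

$$\|e^{tA}Z\|\ge W(t)\bigl(c|\ell(Z)|-C\|Z\|/t\bigr). \tag{4}$$

*Proof.* The group generated by $-U\partial_x$ grows polynomially in each $H^i$, and $U''\partial_x\Delta^{-1}$ is compact. Hence the essential growth bound of $e^{tA}$ is at most zero. By [19, §§IV.2 and V.3], the spectrum with real part at least any given $\tau>0$ consists of finitely many eigenvalues of finite algebraic multiplicity, and the growth bound on the complementary spectral subspace is less than $\tau$.

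These finite-dimensional spectral subspaces are invariant under translation in $x$, so each splits into finitely many wavenumbers. Wavenumber $0$ does not occur, because $A$ vanishes there. At wavenumber $k$, both $A$ and its transpose are the sum of an imaginary multiplication operator and an operator that gains two derivatives. Their generalized eigenfunctions for eigenvalues off the imaginary axis are therefore smooth. In particular, the spectral projections do not depend on the Sobolev index.

Let $\Lambda$ be the largest real part of an eigenvalue, $\Pi$ the spectral projection for the eigenvalues with this real part, and $J+1$ the size of their largest Jordan block. This gives (i) and the displayed bounds in (ii). The last assertion of (ii) follows by taking $\tau=\sigma$.

Split the range of $\Pi$ into invariant pieces, each with one eigenvalue and one wavenumber. Choose a piece containing a block of size $J+1$, with eigenvalue $\lambda$, wavenumber $j$, and projection $\Pi_0$. By complex conjugation we may assume $j\ge1$. Choose a functional $\ell_0$ on this piece such that $\ell=\ell_0(A-\lambda)^J\Pi_0$ is nonzero. Then $\ell$ has the stated form and invariance properties, and

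$$\ell_0(\Pi_0e^{tA}Z)=e^{\lambda t}\Bigl(\frac{t^J}{J!}\,\ell(Z)+O(t^{J-1}\|Z\|)\Bigr).$$

This proves (4). $\square$

For smooth $f,g$ containing only wavenumbers $|k|\ge k_0$, define

$$Z(f,g)=\int_0^\infty e^{-tA}\Pi B(e^{tA}f,e^{tA}g)\,dt .$$

The integral converges by Lemma 2(ii). It is the total input to the leading modes from the interaction of $f$ and $g$.

### 3.2 Interaction across an interface

**Lemma 3 (Nonvanishing interaction).** *One can choose $y_0$ and real functions $a\in C_c^\infty(0,\infty)$, $b\in C_c^\infty(-\infty,0)$ with the following property. For large integers $k$ and $|y|\le\pi$, put*

$$f_k=\Delta\bigl[k^{-1/2}e^{i(k+j)x}a(ky)\bigr],\qquad g_k=\Delta\bigl[k^{-1/2}e^{-ikx}b(ky)\bigr].$$

*Then $Z_k=Z(f_k,g_k)$ is bounded as $k\to\infty$, and $\ell(Z_k)$ has a nonzero limit.*

*Proof.* The operator $(\partial_y+j)^2$ is injective on periodic functions, and $U'$ has finitely many zeros. Changing $y_0$ translates $U$ and $\varphi$ together. We can thus arrange that

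$$S:=U'(0)\ne0,\qquad h_0:=(\varphi''+2j\varphi'+j^2\varphi)(0)\ne0 .$$

Write $v=v[f]$ and $\tilde v=v[g]$. Taking the curl of the divergence of $v\otimes\tilde v+\tilde v\otimes v$ and integrating by parts gives, for smooth $\Phi$,

$$\int\Phi\,B(f,g)=-\frac12\int\Bigl[(\Phi_{xx}-\Phi_{yy})(v_1\tilde v_2+v_2\tilde v_1)+2\Phi_{xy}(v_2\tilde v_2-v_1\tilde v_1)\Bigr]. \tag{5}$$

By Lemma 2(i), it follows that $\|\Pi B(f,g)\|\le C\|v\|\,\|\tilde v\|$.

At wavenumber $k$, transport is unitary in $L^2$, the nonlocal part of $A$ has norm at most $C/|k|$, and $\|v[f]\|\le\|f\|/|k|$. Since $\|f_k\|,\|g_k\|\le Ck$, the velocities of $e^{tA}f_k$ and $e^{tA}g_k$ have norm at most $Ce^{Ct/k}$. Hence the integrand defining $Z_k$ is bounded by $Ce^{-\Lambda t/2}$ for large $k$. This proves boundedness and allows us to take the limit at each fixed $t$.

Put $Y=ky$, $F=a''-a$, and $G=b''-b$. Write

$$e^{tA}f_k=k^{3/2}e^{i(k+j)(x-U(0)t)}F_k(Y,t),\qquad e^{tA}g_k=k^{3/2}e^{-ik(x-U(0)t)}G_k(Y,t).$$

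Dropping the nonlocal part of $A$ changes $F_k$ and $G_k$ by $O(e^{Ct/k}-1)$ in $L^2(|Y|<\pi k)$. Also $k(U(Y/k)-U(0))\to SY$ on compact sets. Therefore $F_k\to e^{-iSYt}F$ and $G_k\to e^{iSYt}G$ in this norm.

The stream-function profiles are obtained by inverting $\partial_Y^2-(1+j/k)^2$ and $\partial_Y^2-1$ on a circle of length $2\pi k$. They converge in $H^1$ to

$$a_t=-\tfrac12e^{-|\cdot|}*(e^{-iSYt}F),\qquad b_t=-\tfrac12e^{-|\cdot|}*(e^{iSYt}G).$$

Apart from the factor $k^{1/2}$ and the phases, the two velocities thus converge in $L^2$ to $(-a_t',ia_t)$ and $(-b_t',-ib_t)$. Formula (5) with $\Phi=e^{-ijx}\varphi$ gives

$$\ell\bigl(B(e^{tA}f_k,e^{tA}g_k)\bigr)\to ie^{-ijU(0)t}\Bigl[(\varphi''+j^2\varphi)(0)\int a_t'b_t+j\varphi'(0)\int(a_tb_t-a_t'b_t')\Bigr].$$

For the Green functions $-\frac12e^{-|Y-Y_1|}$ and $-\frac12e^{-|Y-Y_2|}$, with $D=Y_1-Y_2$, the two integrals in brackets equal $\frac14De^{-|D|}$ and $\frac12|D|e^{-|D|}$. On the supports of $F$ and $G$ we have $D>0$. Multiplying by $e^{-\lambda t}$ and integrating in time yields

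$$\lim_{k\to\infty}\ell(Z_k)=\frac{ih_0}{4}\iint F(Y_1)G(Y_2)\,\mathcal K(Y_1-Y_2)\,dY_1dY_2,\qquad \mathcal K(D)=\frac{De^{-D}}{\lambda+ijU(0)+iSD}.$$

After integration by parts, the double integral becomes

$$\iint a(Y_1)b(Y_2)\,\bigl[(\partial_D^2-1)^2\mathcal K\bigr](Y_1-Y_2)\,dY_1dY_2 .$$

Because $S\ne0$ and $\Lambda>0$, the meromorphic function $\mathcal K$ has a simple pole off the real axis. Then $(\partial_D^2-1)^2\mathcal K$ has a pole of order five, so it is nonzero at some real $D_0>0$. Taking $a$ and $b$ to be narrow nonnegative bumps near $D_0/2$ and $-D_0/2$ makes the limit nonzero. $\square$

### 3.3 Nonlinear amplification

**Lemma 4 (Amplification of a quadratic seed).** *There are $\kappa\in(0,1/2]$ and $\delta_1,\rho_1\in(0,1)$ with the following property. Let $f$ be real and smooth, contain only wavenumbers $|k|\ge k_0$, and satisfy $\|f\|_{H^4}\le\rho\le\rho_1$. Suppose that $Z=Z(f,f)$ satisfies $\|Z\|\ge\rho^{2+\kappa}$. Then the solution of (3) with $\omega(0)=f$ obeys*

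$$\|\omega(t)-e^{tA}Z\|_{H^2}\le C\bigl(\|Z\|W(t)\bigr)^2+C\rho^\kappa$$

*for all $t\ge0$ with $\|Z\|W(t)\le\delta_1$.*

*Proof.* At such times $e^{\Lambda t}\le\rho^{-2-\kappa}$. We can therefore fix $\kappa$ so small that

$$\rho e^{\sigma t},\qquad \rho^2e^{\Lambda't},\qquad \rho^3e^{(\Lambda+3\sigma)t}\qquad\text{are all at most }\rho^\kappa. \tag{6}$$

Indeed, at $\kappa=0$ the resulting exponents of $\rho$ are $9/10$, $2-2\Lambda'/\Lambda$, and $7/10$, which are positive.

Set $\omega_1=e^{tA}f$ and $\omega_2=\int_0^te^{(t-\tau)A}B(\omega_1,\omega_1)\,d\tau$. Split the integral with $\Pi$ and $I-\Pi$, and extend the first part to infinity. Lemma 2(ii) gives

$$\|\omega_1\|_{H^4}\le C\rho e^{\sigma t},\qquad \|\omega_2-e^{tA}Z\|_{H^3}\le C\rho^2e^{\Lambda't},\qquad \|Z\|\le C\rho^2. \tag{7}$$

With $\omega_a=\omega_1+\omega_2$, the remainder $\zeta=\omega-\omega_a$ starts at zero and satisfies

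$$\partial_t\zeta=A\zeta+2B(\omega_a,\zeta)+B(\zeta,\zeta)+\mathcal F,\qquad \mathcal F=2B(\omega_1,\omega_2)+B(\omega_2,\omega_2).$$

By (7),

$$\|\mathcal F\|_{H^2}\le C\bigl(\rho^3e^{(\Lambda+2\sigma)t}+(\|Z\|W)^2+\rho^4e^{2\Lambda't}\bigr). \tag{8}$$

We estimate $\zeta$ in two norms. The first is

$$\|\zeta\|_\sharp^2=\|\zeta_{yy}\|^2+Q^2\|\zeta_{xy}\|^2+Q^4\|\zeta_{xx}\|^2,$$

which for fixed $Q\ge1$ is equivalent to the $H^2$ norm. The commutators of $U\partial_x$ with $\partial_y^2$, $\partial_x\partial_y$, and $\partial_x^2$ produce $2U'\zeta_{xy}+U''\zeta_x$, $U'\zeta_{xx}$, and $0$. Together with the nonlocal part of $A$, they contribute at most $CQ^{-1}\|\zeta\|_\sharp+C_Q\|\zeta\|_{H^1}$ to the growth of $\|\zeta\|_\sharp$. Fix $Q$ large and interpolate $H^1$ between $L^2$ and $H^2$. The contribution is then at most $\sigma\|\zeta\|_\sharp+C_1\|\zeta\|$.

In the term $v[\omega_a+\zeta]\cdot\nabla\zeta$, the third derivatives of $\zeta$ cancel by incompressibility. The commutator is at most $C\|\omega_a+\zeta\|_{H^2}\|\zeta\|_{H^2}$, by the embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$. The term $v[\zeta]\cdot\nabla\omega_a$ has $H^2$ norm at most $C\|\omega_a\|_{H^3}\|\zeta\|_{H^2}$. With upper right derivatives, we obtain

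$$\frac{d}{dt}\|\zeta\|_\sharp\le\sigma\|\zeta\|_\sharp+C_1\|\zeta\|+C\mathcal N,\qquad \mathcal N=\bigl(\|\omega_a\|_{H^3}+\|\zeta\|_{H^2}\bigr)\|\zeta\|_{H^2}+\|\mathcal F\|_{H^2}.$$

The second norm is $\|\zeta\|_\flat=\sup_{\tau\ge0}e^{-(\Lambda+\sigma)\tau}\|e^{\tau A}\zeta\|$. It satisfies $\|\zeta\|\le\|\zeta\|_\flat\le C\|\zeta\|$, and Duhamel's formula gives

$$\frac d{dt}\|\zeta\|_\flat\le(\Lambda+\sigma)\|\zeta\|_\flat+C\mathcal N.$$

Hence $\|\zeta\|_*=\|\zeta\|_\sharp+(C_1/\sigma)\|\zeta\|_\flat$ satisfies

$$\frac d{dt}\|\zeta\|_*\le\Bigl(\Lambda+2\sigma+C_2\bigl(\|\omega_a\|_{H^3}+\|\zeta\|_*\bigr)\Bigr)\|\zeta\|_*+C\|\mathcal F\|_{H^2}.$$

As long as $C_2(\|\omega_a\|_{H^3}+\|\zeta\|_*)\le\sigma$, we apply Gronwall's inequality with (8). Since $\Lambda+3\sigma<2\Lambda'$,

$$\|\zeta\|_*\le C\bigl(\rho^3e^{(\Lambda+3\sigma)t}+(\|Z\|W)^2+\rho^4e^{2\Lambda't}\bigr)\le C(\|Z\|W)^2+C\rho^\kappa .$$

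By (6) and (7), we also have $\|\omega_a\|_{H^3}\le C(\delta_1+\rho^\kappa)$. For small $\delta_1$ and $\rho_1$, the assumed bound therefore holds strictly and persists by continuity. Combining the estimate for $\zeta$ with (6) and (7) finishes the proof. $\square$

### 3.4 The horizon law

For $\Gamma\ge1$, let $d^{\rm loc}_\Gamma$ be the local memory for the following easier task: the decoder must be accurate at time $t$ only if $\|\nabla u\|_\infty\le\Gamma$ throughout $[0,t]$.

**Theorem 1 (Exponential cost of locality).** *For every $s\ge1$ there are positive constants $P_0,L_0,\nu_0,\varepsilon_0,c,C$ with the following property. Let the windows be the parents, and let $P\ge P_0$, $L\ge L_0$, $0\le\nu\le\nu_0$, and $0<\varepsilon\le\varepsilon_0$. For the observation $\mathcal O_L$ on $\Omega_s$,*

$$d^{\rm cen}(0)\le2P^2(L+1),\qquad d^{\rm loc}(\varepsilon)\ge\min\{e^{cL},\nu^{-c}\},$$

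*where $0^{-c}=\infty$. For $\nu=0$ and every $\Gamma\ge1$,*

$$e^{cL}\le d^{\rm loc}_\Gamma(\varepsilon)\le CP^2\varepsilon^{-2}e^{2\Gamma L}.$$

*Proof.* The centralized bound is (1).

*The family.* For large $n$, let $k$ range over the $n$ integers $(2j_0+1)i$ with $n\le i<2n$. Put $\alpha=n^{-\max\{s+2,\,18/\kappa\}}$ and

$$f_{\xi,\eta}=\alpha\sum_k\bigl[\xi_k(f_k+\bar f_k)+\eta_k(g_k+\bar g_k)\bigr],\qquad X(\xi,\eta)=(U,0)+v[f_{\xi,\eta}].$$

The perturbation velocity has $C^s$ norm at most $C\alpha n^{s+3/2}\le1/2$, so $X(\xi,\eta)\in\Omega_s$. Its $\xi$-dependent part is supported in $0<y<C/n$, and its $\eta$-dependent part in $-C/n<y<0$. No parent meets both. Given an encoder of size $m<n$, Lemma 1 provides $\xi$ with $1\le|\xi|^2\le n$ such that the two states $X(\xi,\pm\xi)$ have the same messages.

*The seed.* Wavenumbers add under $B$. A product of two modes in $f_{\xi,\eta}$ has a nonzero wavenumber of modulus at most $j_0$ only for the pairs $(f_k,g_k)$ and $(\bar f_k,\bar g_k)$. Lemma 2(i) therefore gives

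$$Z(f_{\xi,\eta},f_{\xi,\eta})=2\alpha^2\sum_k\xi_k\eta_k(Z_k+\bar Z_k).$$

The two colliding states thus have opposite seeds $\pm Z$. Since $\bar Z_k$ has wavenumber $-j$, we have $\ell(\bar Z_k)=0$. For large $n$, Lemma 3 gives

$$c\alpha^2|\xi|^2\le|\ell(Z)|\le C\|Z\|\le C'\alpha^2|\xi|^2. \tag{9}$$

Moreover, $\|f_{\xi,\pm\xi}\|_{H^4}\le C\alpha n^6\le\rho:=\alpha n^7$. By the choice of $\alpha$, we have $\rho\to0$ and $\rho^{2+\kappa}\le\alpha^2n^{-1/2}\le\|Z\|$. So Lemma 4 applies to both states.

*Separation.* Fix $\delta\le\delta_1$, and let $t_*$ be the last integer with $\|Z\|W(t_*)\le\delta$. Then $\|Z\|W(t_*)\ge2^{-J}e^{-\Lambda}\delta$. By (9), $t_*\to\infty$ uniformly in $\xi$, and $t_*\le C\log n$. Hence (4) and (9) give $\|e^{t_*A}Z\|\ge c\delta$, with $c$ independent of $\delta$. The two Euler solutions satisfy

$$u_+(t_*)-u_-(t_*)=2v[e^{t_*A}Z]+O(\delta^2+\rho^\kappa)\quad\text{in }L^2 .$$

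The velocities associated with the range of $\Pi$ form a finite-dimensional space of smooth fields. On this space $\|Rv\|\ge\frac12\|v\|$ once $P\ge P_0$. Fixing $\delta$ small and then taking $n$ large, we obtain

$$\|R(u_+(t_*)-u_-(t_*))\|\ge c_1>0, \tag{10}$$

with $c_1$ independent of $n$ and $P$. Lemma 4 also bounds the perturbation vorticities by $C(\delta+\rho^\kappa)$ in $H^2$. We may therefore assume that $\|\nabla u_\pm\|_\infty\le1$ on $[0,t_*]$.

Let $u^\nu_\pm$ be the viscous solutions with the same data. The energy estimate gives

$$\frac d{dt}\|u^\nu_\pm-u_\pm\|^2\le2\|u^\nu_\pm-u_\pm\|^2+C\nu .$$

Thus $\|u^\nu_\pm-u_\pm\|\le C\nu^{1/2}e^{t_*}$ at time $t_*$. If $n$ is large and $n^{C_3}\le\min\{e^L,\nu^{-1}\}$ for a suitable $C_3$, then $t_*\le L$ and (10) holds for the viscous solutions with constant $c_1/2$. Some parent average then differs by more than $2\varepsilon_0$, where $\varepsilon_0$ is a small multiple of $c_1$. This contradicts Lemma 1, so $d^{\rm loc}(\varepsilon_0)\ge n$. Taking the largest admissible $n$ proves the lower bound. Since both Euler solutions obey the gradient bound up to $t_*$, the same argument applies to $d^{\rm loc}_\Gamma$.

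*The upper bound.* Divide each parent into $r^2$ children and send the $2P^2r^2$ child averages. Two data in $\Omega_s$ with the same child averages differ by at most $C/(Pr)$ in $L^2$. If both solutions obey the gradient bound on $[0,t]$, their parent averages at time $t$ differ by at most $Ce^{\Gamma t}/r$. For each $t$, the decoder outputs the averages of any such solution consistent with the messages, if one exists. Take $r=\lceil Ce^{\Gamma L}/\varepsilon\rceil$. $\square$

## 4 Fixed-horizon memory for three-dimensional Navier–Stokes flow

We now fix the horizon $T$ and allow the windows to overlap. Consider (2) on $\mathbb T^3$ with $\nu>0$, together with a passive tracer,

$$\partial_t\theta+u\cdot\nabla\theta=\nu\Delta\theta .$$

Let $\Omega$ consist of the smooth data $(u_0,\theta_0)$, with $u_0$ divergence-free and every component bounded by $1$ in absolute value, whose solution is smooth on $[0,T]$. All data constructed below have global smooth solutions.

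Assume that the projection of each window to the $x$-axis lies in an arc of length $D$, where

$$0<D<\pi,\qquad T>D/2. \tag{11}$$

Choose $x_0<T$ and $\delta>0$ with $D/2<x_0-4\delta$ and $x_0+4\delta<\pi/2$. Let $0\le\alpha(x)\le1$ be smooth, equal to $1$ for $|x+x_0|\le3\delta$, and supported in $|x+x_0|<4\delta$. Put $\beta(x)=\alpha(-x)$. No window meets both supports.

Choose $t_0\in(x_0,T)$ and $\mu_0>0$ with $t_0e^{-4\mu_0T}>x_0$. For $\nu\le\mu_0$, put

$$k=\lceil(\mu_0/\nu)^{1/2}\rceil,\qquad \mu=\nu k^2\in[\mu_0,4\mu_0],\qquad U(y,t)=e^{-\mu t}\cos ky .$$

Let $S_t$ be the solution operator, from time $0$ to time $t$, of

$$\partial_tf+U\partial_xf=\nu\Delta f .$$

For every smooth $w_0(x,y)$, the field $(U,0,S_tw_0)$ solves (2) with constant pressure. Its thin opposing jets interleave fluid from the two supports.

**Lemma 5 (Interleaving).** *There is $c_0>0$, depending only on $D$ and $T$, such that the following holds for small $\nu$. If $g(y,z)$ is smooth and $|g|\le1$, then for $0\le t\le T$,*

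$$I_g(t):=\langle S_t(\alpha g)\,S_t(\beta g)\rangle\ge c_0\langle g^2\rangle\,\mathbf 1_{\{t\ge t_0\}}-C\sqrt{\nu T}\,\|\nabla g\|_\infty .$$

*Proof.* With independent standard Brownian motions $B^1,B^2,B^3$,

$$S_tf(x,y,z)=\mathbb E\,f\bigl(x-Q+\sqrt{2\nu}B^1_t,\ y+\sqrt{2\nu}B^2_t,\ z+\sqrt{2\nu}B^3_t\bigr),$$

where

$$Q=\int_0^te^{-\mu(t-\tau)}\cos\bigl(ky+\sqrt{2\mu}B^2_\tau\bigr)\,d\tau .$$

It follows that $|S_t(\alpha g)-gS_t\alpha|\le C\sqrt{\nu T}\|\nabla g\|_\infty$, and likewise for $\beta$. The functions $S_t\alpha$ and $S_t\beta$ take values in $[0,1]$. It therefore suffices to bound both from below on $|x|\le\delta$, uniformly in $y$, in $t\in[t_0,T]$, and in small $\nu$.

Since $\int_0^te^{-\mu(t-\tau)}d\tau>x_0$, there is an angle $\phi_*$ with

$$\cos\phi_*\int_0^te^{-\mu(t-\tau)}d\tau=x_0.$$

Let $\phi(\tau)$ move linearly from $ky$ to the nearest representative of $\phi_*$ during $[0,\delta/4]$, and then stay constant. On the event

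$$\sup_{\tau\le T}\bigl|ky+\sqrt{2\mu}B^2_\tau-\phi(\tau)\bigr|\le\frac{\delta}{2T}$$

we have $|Q-x_0|\le\delta$. For a path $h$ starting at zero, the Cameron–Martin formula gives

$$\mathbb P(\|B-h\|_\infty\le r)\ge e^{-\frac12\int_0^T|h'|^2}\,\mathbb P(\|B\|_\infty\le r).$$

Because $|\phi'|\le4\pi/\delta$ and $\mu\in[\mu_0,4\mu_0]$, our event has probability at least a uniform constant $p_0>0$. Independently, $|\sqrt{2\nu}B^1_t|\le\delta$ with probability at least $1/2$ for small $\nu$. On both events, and for $|x|\le\delta$, the argument of $\alpha$ lies within $3\delta$ of $-x_0$. Hence $S_t\alpha\ge p_0/2$ there. Replacing $x_0$ by $-x_0$ gives the same bound for $\beta$. $\square$

**Theorem 2 (No Reynolds-independent local closure).** *Assume (11). There are $c,\varepsilon_0,\nu_0>0$, depending only on $D$, $T$, and $P$, such that the following bounds hold on $\Omega$ for $0<\nu\le\nu_0$ and $\varepsilon\le\varepsilon_0$.*

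*(a) For the kinetic energy $\frac12\langle|u(T)|^2\rangle$, with or without a tracer, $d^{\rm loc}(\varepsilon)\ge c\,\nu^{-1/2}$.*

*(b) For the parent averages $R\theta(T)$, $d^{\rm loc}(\varepsilon)\ge c\,\nu^{-1/2}$.*

*(c) For the mean square $\langle\theta(T)^2\rangle$, $d^{\rm loc}(\varepsilon)\ge c\,\nu^{-1}$.*

*In the three cases, $d^{\rm cen}(0)$ is at most $1$, $P^3$, and $1$.*

*Proof.* The observations are continuous on $\Omega$ by the energy estimate for differences, so (1) gives the centralized bounds.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $n=\lfloor c_1\nu^{-1/2}\rfloor$, and put $\chi_i(y)=\chi(ny/2\pi-i)$ for $0\le i<n$. Define

$$g_\xi=\sum_i\xi_i\chi_i(y)\quad\text{in (a) and (b)},\qquad g_\xi=\sum_{i,l}\xi_{il}\chi_i(y)\chi_l(z)\quad\text{in (c)}.$$

Then $|g_\xi|\le1$ and $\|\nabla g_\xi\|_\infty\le Cn$. If at least half the entries of $\xi$ are $\pm1$, then $\langle g_\xi^2\rangle\ge1/8$. For a small fixed $c_1$, Lemma 5 then gives

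$$I_{g_\xi}(T)\ge c_2,\qquad \int_0^TI_{g_\xi}(t)\,dt\ge c_2, \tag{12}$$

with $c_2>0$ independent of $\nu$ and $\xi$.

Suppose an encoder has size at most $n/2$ in (a) and (b), or $n^2/2$ in (c). Lemma 1 applies to each family below and provides a colliding pair $X(\xi,\pm\xi)$ for which (12) holds. It remains to separate their observations.

(a) Take $u_0=(\cos ky,\,0,\,\alpha g_\xi+\beta g_\eta)$ and $\theta_0=0$. The two kinetic energies at time $T$ differ by $2I_{g_\xi}(T)\ge2c_2$.

(c) Take $u_0=(\cos ky,0,0)$ and $\theta_0=\alpha g_\xi+\beta g_\eta$. The two mean squares differ by $4I_{g_\xi}(T)\ge4c_2$.

(b) Put $\tau=\min\{1,c_2/T^2\}$ and take

$$u_0=(\cos ky,\,0,\,\tau\beta g_\eta),\qquad \theta_0=\alpha g_\xi\cos z .$$

The third velocity component is $w=\tau S_t(\beta g_\eta)$. The tracer is the real part of $e^{iz-\nu t}\Psi(x,y,t)$, where

$$\partial_t\Psi+U\partial_x\Psi+iw\Psi=\nu\Delta\Psi,\qquad \Psi(0)=\alpha g_\xi .$$

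The maximum principle for $|\Psi|^2$ gives $|\Psi|\le1$. Duhamel's formula then gives $|\Psi-S_t(\alpha g_\xi)|\le\tau t$. Since $\frac d{dt}\langle\Psi\rangle=-i\langle w\Psi\rangle$, for $\eta=\xi$ we obtain

$$-\operatorname{Im}\langle\Psi(T)\rangle\ge\tau\int_0^TI_{g_\xi}\,dt-\tfrac12\tau^2T^2\ge\tfrac12\tau c_2 .$$

Changing $\eta$ to $-\xi$ conjugates $\Psi$. With $H=2\pi/P$, the two tracer averages over the layer of parents $0<z<H$ therefore differ by at least

$$e^{-\nu T}\tau c_2\,\frac{1-\cos H}{H}.$$

Some parent average differs by at least this amount.

In all three cases the separation is bounded below independently of $\nu$. Taking $\varepsilon_0$ less than half this lower bound contradicts Lemma 1. $\square$

## 5 An area law for the Godunov scheme

In this section the period is $1$. The fine grid has $N=Pr$ cells of width $h=1/N$ in each of $d\in\{2,3\}$ directions. Consider

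$$\rho_t+\nabla\cdot(\rho u)=0,\qquad (\rho u)_t+\nabla\cdot(\rho u\otimes u)+\nabla(\rho^\gamma/\gamma)=0,\qquad (\rho\theta)_t+\nabla\cdot(\rho u\theta)=0,$$

with $1<\gamma\le3$ and sound speed $c_s=\rho^{(\gamma-1)/2}$. The solver is the unsplit first-order Godunov scheme with exact Riemann fluxes [21] and time steps

$$\Delta t_l=\frac{\lambda h}{V_l},\qquad V_l=\max_{\text{cells}}\ \max_i\Bigl(|u_i|+\frac{2c_s}{\gamma-1}\Bigr),\qquad 0<\lambda<\frac1{2d}.$$

Conserved variables are interpolated linearly between time levels. Fix $u_*>0$. The support is the product of the cellwise constraints

$$\tfrac12\le\rho\le2,\qquad |u_i|\le u_*,\qquad |\theta|\le1 .$$

The observation consists of the parent averages of the conserved variables at time $T$.

**Lemma 6 (The computation reaches every time).** *The densities remain positive, and $\sum_l\Delta t_l=\infty$.*

*Proof.* In a Riemann problem with normal velocity $u_i$, the region $|u_i|+2c_s/(\gamma-1)\le V_l$ is invariant [20]. Tangential velocities take only their left or right values. As $\gamma\le3$, all wave speeds are at most $V_l$.

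The update is the mean of $d$ one-dimensional Godunov steps of length $d\Delta t_l$. In each of them, waves travel at most $d\lambda h<h/2$. The new density is thus at least $1-2d\lambda$ times the old one. Each new velocity component is a mass-weighted mean of values bounded by $V_l$. Conservation of mass gives $\rho\le2N^d$, so $V_{l+1}\le V_l+C_N$. The time steps therefore have a divergent sum. $\square$

**Theorem 3 (Area law).** *Let the windows be the parents, and let $P$ be even, $N\ge8$, and $0<u_*T\le1/4$.*

*(a) With the tracer, in dimension $d\in\{2,3\}$,*

$$d^{\rm loc}(\varepsilon)\ge\Bigl(1-\frac{\varepsilon}{u_*T}\Bigr)N^{d-1}.$$

*(b) Without the tracer, in dimension $3$,*

$$d^{\rm loc}(\varepsilon)\ge\Bigl(1-\frac{\varepsilon}{u_*^2T}\Bigr)N.$$

*In both cases $d^{\rm cen}(0)\le(d+2)P^d$.*

*Proof.* The fluxes and time steps depend continuously on the state, so (1) gives the centralized bound.

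(a) Index the $n=N^{d-1}$ rows of fine cells parallel to the $x$-axis by $i$. Define $X(\xi,\eta)$ by $\rho=1$, zero transverse velocity, and, in row $i$,

$$(u_1,\theta)=\begin{cases}(u_*\xi_i,\ 1),&0<x<1/2,\\ (u_*\eta_i,\ -1),&1/2<x<1.\end{cases}$$

Each parent lies in one half. Given an encoder of size $m<n$ and tolerance $\varepsilon$, take $\xi$ from Lemma 1. Let $\mathcal Q(t)$ be the integral of $\rho\theta$ over $0<x<1/2$.

For $X(\xi,-\xi)$, the density and velocity are invariant under the reflection $x\mapsto-x$, $u_1\mapsto-u_1$. The scheme preserves this symmetry. At every face on $x=0$ or $x=1/2$, the two states therefore have equal densities and opposite normal velocities, so the Godunov mass flux vanishes. The tracer flux is the mass flux times an upwind value of $\theta$, and vanishes as well. Thus $\mathcal Q(T)=1/2$, however complicated the flow becomes within each half.

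For $X(\xi,\xi)$, every Riemann problem is a pure contact, and the contacts between rows are stationary. Density and velocity remain unchanged. In row $i$, the tracer obeys the scalar upwind scheme with Courant number $\lambda_i=u_*|\xi_i|\Delta t/h\le1/4$. After $l$ steps, its profile is the expectation of the initial square wave shifted by $\pm hB$, where $B$ is binomial with parameters $l$ and $\lambda_i$. Its integral over $0<x<1/2$ is

$$\tfrac12-2\,\mathbb E\operatorname{dist}(hB,\mathbb Z)\le\tfrac12 .$$

If $|\xi_i|=1$, then $hB$ has mean $u_*t$ and variance at most $hu_*t$, where $t=l\Delta t$. Since $\operatorname{dist}(a,\mathbb Z)\ge a-a^2$ for $a\ge0$,

$$\mathbb E\operatorname{dist}(hB,\mathbb Z)\ge u_*t\,(1-u_*t-h)\ge\tfrac12u_*t\qquad\text{for }t\le T+\Delta t .$$

At least $n-m$ rows have $|\xi_i|=1$. Averaging over the rows and interpolating in time gives

$$\mathcal Q(T)\le\frac12-u_*T\,\frac{n-m}{n}.$$

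The parent averages of the two solutions differ by at most $2\varepsilon$, so their values of $\mathcal Q(T)$ differ by at most $\varepsilon$. Hence $u_*T(n-m)/n\le\varepsilon$, which is the claim.

(b) Use data independent of $z$, with $n=N$ rows indexed by $y$, and replace the tracer by $u_3/u_*$. The fluxes in the $z$-direction cancel. The component $u_3$ obeys the tracer update and affects $(\rho,u_1,u_2)$ only through the common time step. This does not disturb the reflection symmetry of $(\rho,u_1,u_2)$ for $X(\xi,-\xi)$. For $X(\xi,\xi)$ the time step is still constant, because $|u_3|\le u_*$ and some $|\xi_i|=1$. The argument of (a) applies, with the separation multiplied by $u_*$. $\square$

The speed $u_*$ is arbitrary, so the theorem holds at any fixed Mach number, however small. For $\varepsilon\ll u_*T$, part (a) requires nearly one coordinate for every fine face of a cross-section.

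## 6 Discussion

In [1], the memory requirement comes from the number of child layers that reach an interface, and locality adds only the flux gauge. In the problems treated here, locality is the dominant cost. The information that decides the future is small, but it is a correlation between parents.

Sensitivity to initial data does not by itself imply Theorem 1. The leading unstable space has a fixed finite dimension, and any linear functional of the data can be assembled exactly from one number per parent. The lower bound arises because the seed of the instability is a bilinear form of high rank across an interface. Smoothness makes each term polynomially small in $n$, and the instability recovers that loss in time $O(\log n)$.

The conditioning and decay results of [1] show that information needed for exact prediction can be irrelevant at a prescribed tolerance. Our collisions are separated by a fixed amount, so they survive a fixed tolerance. In Theorem 2, viscosity takes part in the comparison, by mixing two patterns that the jets have brought together.

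### 6.1 Limitations and future work

The bounds concern worst-case pathwise prediction by deterministic continuous encoders with a fixed message schedule. The colliding states contain deliberately correlated patterns. Nothing here excludes accurate statistical closures, randomized encoders, or good predictions for typical data. The centralized bounds count coordinates only, and the centralized encoder may have to solve the fine problem.

Theorems 1 and 3 use data adjacent to an interface and are not proved for windows with a fixed overlap. Theorem 2 allows overlap, but it observes the energy or a tracer. We have not proved a fixed-horizon, fixed-tolerance bound that diverges with $\mathrm{Re}$ for incompressible velocity averages alone. We also do not claim that the powers of $\mathrm{Re}$ and $N$ are optimal. A natural next question is whether some fixed-horizon fluid problem forces a local encoder to retain a positive fraction of all fine-grid values.

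## 7 Conclusions

For smooth planar Euler flow on a sufficiently fine fixed grid of nonoverlapping parents, worst-case local memory at a small fixed tolerance grows at least exponentially with the horizon, while centralized memory grows at most linearly. At a fixed horizon, under the hypotheses of Theorems 2 and 3, local memory diverges with the Reynolds number for Navier–Stokes energy and tracer prediction, and with the resolution for the Godunov scheme. In these settings no fixed number of continuous cellwise variables gives uniformly accurate pathwise prediction, whatever coarse dynamics is built on them.

## References

[1] A. Polemitis, N. Christakis, D. Drikakis, Exact finite-horizon memory, conditioning, and dissipative decay in coarse upwind finite-volume prediction, arXiv:2608.08633 (2026).

[2] A. Polemitis, N. Christakis, D. Drikakis, Initial-trace insufficiency and entropy-accounting separation in finite-volume coarse graining, arXiv:2611.04001 (2026).

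[3] J. A. Langford, R. D. Moser, Optimal LES formulations for isotropic turbulence, *J. Fluid Mech.* 398 (1999).

[4] S. D. Agdestein, B. Sanderse, Approaching the optimal closure: equivariance, inductive bias, and Reynolds-number generalization in data-driven LES, arXiv:2603.05325 (2026).

[5] C. Wang et al., Beyond closure models: learning chaotic systems via physics-informed neural operators, arXiv:2408.05177 (2024).

[6] A. J. Chorin, O. H. Hald, R. Kupferman, Optimal prediction with memory, *Physica D* 166 (2002).

[7] X. Liu, D. Xiu, Predictability of observables of dynamical systems, arXiv:2603.20641 (2026).

[8] W. E, B. Engquist, The heterogeneous multiscale methods, *Commun. Math. Sci.* 1 (2003).

[9] A. C.-C. Yao, Some complexity questions related to distributive computing, *Proc. 11th ACM STOC* (1979).

[10] K. Mount, S. Reiter, The informational size of message spaces, *J. Econom. Theory* 8 (1974).

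[11] H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM* 27 (1980).

[12] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989).

[13] S. Friedlander, W. Strauss, M. Vishik, Nonlinear instability in an ideal fluid, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 14 (1997).

[14] Z. Lin, Instability of some ideal plane flows, *SIAM J. Math. Anal.* 35 (2003).

[15] E. Grenier, On the nonlinear instability of Euler and Prandtl equations, *Comm. Pure Appl. Math.* 53 (2000).

[16] C. Bardos, Y. Guo, W. Strauss, Stable and unstable ideal plane flows, *Chinese Ann. Math. Ser. B* 23 (2002).

[17] A. Ameri, J. Carolan, A. M. Childs, H. Krovi, Quantum lower bounds for simulating fluid dynamics, arXiv:2603.12161 (2026).

[18] R. J. DiPerna, A. J. Majda, Oscillations and concentrations in weak solutions of the incompressible fluid equations, *Comm. Math. Phys.* 108 (1987).

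[19] K.-J. Engel, R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer (2000).

[20] D. Hoff, Invariant regions for systems of conservation laws, *Trans. Amer. Math. Soc.* 289 (1985).

[21] E. F. Toro, *Riemann Solvers and Numerical Methods for Fluid Dynamics*, 3rd ed., Springer (2009).
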